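\documentclass{article}
\usepackage{a4wide}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\def\1{\mathbf{1}}
\def\P{\mathbb{P}}
\def\PE{\mathbb{E}}
\def\R{\mathbb{R}}
\def\rmd{\mathrm{d}}
\def\cH{\mathcal{H}}
\def\Id{\operatorname{Id}}
\def\inlaw{\stackrel{d}{\longrightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Chernoff--Savage theorem, on average over directions, for homogeneity and change-point tests based on marginal ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests built on the marginal ranks of $K$-dimensional data are invariant under increasing transformations of each coordinate. With the classical scores, however, they can be arbitrarily less efficient than Hotelling's test when the coordinates are dependent. We show that this loss disappears, on average over the direction of the shift, when the scores are computed from the ranks by $K$ convex programmes.
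For every density with finite variances and finite Fisher information, the geometric mean of the Pitman efficiencies of the resulting test with respect to Hotelling's is at least one, with equality for Gaussian data. Consequently the efficiency is below $x$ on at most a fraction $x^{K/2}$ of the Mahalanobis sphere of shifts. The associated change-point tests have at least the average local power of their Gaussian counterparts, for Gaussian random shifts with covariance proportional to that of the data.
We then let $K$ tend to infinity with $K=o(n)$ and learn the scores on a vanishing, change-free part of the series. Assuming that the standardised coordinates have uniformly integrable squares and that the diagonal of their Fisher information matrix is bounded, we prove that, in all but a vanishing fraction of directions, the test asymptotically has at least the power that the Gaussian procedure reaches on Gaussian data with known covariance.
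\end{abstract}

\section{Introduction}

Comparing groups of multivariate observations, and looking for changes in a recorded multivariate series, are routine tasks in genomics, network monitoring and signal processing. The coordinates of such data are often expressed in unrelated units, contain outliers and depend on each other. Replacing each coordinate by its ranks takes care of the first two features. The tests of \cite{puri:sen} and \cite{wei:lachin} proceed in this way, and so does the MultiRank procedure of \cite{llc}, which handles several groups and several change-points. These tests account for dependence through a quadratic form in the inverse covariance matrix of the rank scores.

For scalar data, the case for ranks rests on two theorems. Whatever the density, the Pitman efficiency with respect to the $t$-test is at least $0.864$ for Wilcoxon scores \citep{hodges} and at least $1$ for normal scores \citep{chernoff}. For multivariate data this guarantee has long been known to fail: there are distributions and directions of shift for which the efficiency of either choice with respect to Hotelling's $T^2$ is arbitrarily small \citep{bickel65,bj}. Positive results for marginal ranks have been confined to special models, essentially independent coordinates and Gaussian distributions \citep{bhatt,puri:sen}. \cite{llc} ask for robustness to both the marginals and the dependence. They obtain the bound $0.864$ under independence and a bound for Gaussian data that deteriorates with the conditioning of the covariance matrix, and they recommend their test for moderate correlations.

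Later progress has relied on other notions of rank. \cite{hp} prove a Chernoff--Savage theorem for elliptical distributions with affine invariant ranks. \cite{dbs} use optimal transport to obtain one for product distributions, elliptical distributions and a source separation model. These bounds hold in every direction, but for particular families and in fixed dimension, and the tests are not invariant under transformations of the marginals. Adaptive procedures \citep{bickel82} also give up this invariance, and require the estimation of a multivariate score function. In growing dimension, the efficiency of spatial ranks has been studied for elliptical data \citep{fzl}, while the marginal rank scans of \cite{zhao:feng} are calibrated under a weakly dependent Gaussian copula.

The first contribution of this paper is a test that depends only on the marginal ranks and satisfies a Chernoff--Savage bound for every density with finite variances and finite Fisher information. Its efficacy matrix $J$ and the covariance matrix $C$ of the data satisfy
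\begin{equation}\label{eq:main}
\det(JC)\geq 1\;.
\end{equation}
The eigenvalues of $JC$ are the Pitman efficiencies with respect to Hotelling's test along the principal directions, so \eqref{eq:main} bounds their geometric mean. This is the generalised variance criterion of \cite{bickel64}. The constant $1$ is attained by Gaussian data, and for Wilcoxon or normal scores the infimum of the same quantity is $0$. Our test can still be inefficient in particular directions, but \eqref{eq:main} forces these directions to be exponentially rare in the dimension.

The second contribution concerns change-points and highly multivariate data. In fixed dimension, \eqref{eq:main} implies that the rank versions of the usual single and multiple change-point tests dominate the Gaussian versions in average local power, under a natural Gaussian prior on the shifts. When $K\to\infty$, the average turns into a statement about almost every direction. Under uniform versions of the two assumptions above, and with scores learned on a short change-free block, the test has at least the power of the Gaussian benchmark in all but a vanishing fraction of directions, throughout the range $K=o(n)$. No sparsity, ellipticity or copula model is assumed.

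Two ideas are borrowed. The convex criterion that defines the scores is a rank version of the transformation likelihood of \cite{box:cox}, in the form used to fit monotone triangular maps \citep{marzouk,baptista}, with additive components as in \cite{spantini}. The step from its optimality condition to an efficiency bound adapts the proof of the scalar theorem by \cite{gw}. What makes the combination work is that the linear regression residuals of the data compete in the convex programme, although the ranks cannot identify them. The fitted map does not have to make the data Gaussian, so additive scores suffice, and only bivariate distributions need to be estimated.

Section~\ref{sec:homo} defines the scores and studies the homogeneity tests. Section~\ref{sec:cp} deals with change-points in fixed dimension and Section~\ref{sec:high} with growing dimension. The proofs are collected in the appendices.

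\section{Testing for Homogeneity}\label{sec:homo}

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent vectors in $\R^K$. Under the null hypothesis they have a common density $f$, on which we make the following assumption.
\begin{itemize}
\item[(A)] The density $f$ has finite second moments, and $\sqrt f$ has a square integrable weak gradient.
\end{itemize}
We write $C$ for the covariance matrix of $f$, $\ell=-\nabla f/f$ for its score and $I=\PE_f[\ell\ell']$ for its Fisher information matrix. The second half of (A) is the usual meaning of finite Fisher information for location. Neither symmetry nor positivity of $f$ is needed.

\subsection{Two-sample homogeneity test}

The scores are computed from a training sample $\mathbf Y_1,\dots,\mathbf Y_N$. Until Section~\ref{sec:high}, this is the pooled sample $\mathbf X_1,\dots,\mathbf X_n$ itself. Let $\hat F_k$ be the empirical c.d.f.\ of its $k$th coordinate. In the Hilbert space $\cH=L^2(0,1)^K$, define for $\mathbf x\in\R^K$ the element $\hat\phi(\mathbf x)$ with components
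\[
\hat\phi(\mathbf x)_k(u)=\1\{u\le \hat F_k(x_k)\}-(1-u)\;,\qquad 1\le k\le K\;.
\]
For $w\in\cH$, the function $\ip{w}{\hat\phi(\mathbf x)}$ equals $\sum_k\int_0^{\hat F_k(x_k)}w_k(u)\,\rmd u$ up to a constant. It is thus a sum of scores of the marginal ranks, $w_k$ being the derivative of the $k$th score function. Let $\hat G$ be the empirical covariance operator of $\hat\phi(\mathbf Y_1),\dots,\hat\phi(\mathbf Y_N)$, so that $\ip{w}{\hat Gw}$ is the empirical variance of this sum.

Fix $\eta>0$ and set $\cH_k=\{w\in\cH: w_j=0\text{ for } j>k\}$. For each $k$, let $\hat w^k$ minimise
\begin{equation}\label{eq:prog}
\hat\Lambda_k(w)=\frac12\ip{w}{(\hat G+\eta)w}-\int_0^1\log w_k(u)\,\rmd u
\qquad\text{over } w\in\cH_k,\ w_k>0\;.
\end{equation}
Let $\hat W:\R^K\to\cH$ be the linear map with columns $\hat w^1,\dots,\hat w^K$, and $\hat W^*$ its adjoint. The \emph{triangular scores} of the observations are
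\[
\mathbf Z_i=\hat W^*\hat\phi(\mathbf X_i)\in\R^K\;,\qquad 1\le i\le n\;.
\]
The $k$th coordinate of $\mathbf Z_i$ is an increasing score of the $k$th rank, adjusted by scores of the previous ranks. Writing $\bar{\mathbf Z}_{a:b}$ for the mean of $\mathbf Z_a,\dots,\mathbf Z_b$, we compare the first $n_1$ observations with the others through
\[
S_n(n_1)=\frac{n_1(n-n_1)}{n}\,\|\bar{\mathbf Z}_{1:n_1}-\bar{\mathbf Z}_{n_1+1:n}\|^2\;.
\]
This statistic is invariant under strictly increasing transformations of each coordinate. If the $w_j$ were restricted to be constant and $\eta$ were zero, $\mathbf Z_i$ would be the vector of ranks whitened by a Cholesky factor, and $S_n(n_1)$ would be the statistic of \cite{llc}, up to centring conventions.

\subsubsection{Implementation issues}

The quantity $\ip{w}{\hat Gw}$ only depends on the averages of $w$ over the intervals $((r-1)/N,r/N]$. By Jensen's inequality, \eqref{eq:prog} may therefore be restricted to functions that are constant on these intervals. It is then a smooth, strictly convex and coercive problem with $kN$ unknowns, whose unique solution satisfies
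\begin{equation}\label{eq:foc}
\ip{v}{(\hat G+\eta)\hat w^k}=\int_0^1\frac{v_k(u)}{\hat w^k_k(u)}\,\rmd u\qquad\text{for all } v\in\cH_k\;.
\end{equation}
(Both sides only depend on the averages of $v$ over the same intervals.) Taking $v=\hat w^j$ with $j\le k$ gives
\begin{equation}\label{eq:orth}
\hat W^*(\hat G+\eta)\hat W=\Id_K\;,\qquad\text{hence}\qquad
\|\hat W\|_{\rm op}^2\le 1/\eta\;,\qquad \hat\Omega:=\hat W^*\hat G\hat W\le \Id_K\;.
\end{equation}
The scores thus come out already whitened, up to the ridge term. They depend on the order of the coordinates, and all our results hold for every fixed order.

The map $\hat W$ is a symmetric function of the pooled sample, so the $\mathbf Z_i$ are exchangeable under the null hypothesis. Every statistic of Sections~\ref{sec:homo} and~\ref{sec:cp} can thus be given an exact $p$-value by permuting them, without solving \eqref{eq:prog} again. For the asymptotic results of these two sections, $K$ is fixed and
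\begin{equation}\label{eq:eta}
\eta=\eta_n\to0\;,\qquad \sqrt n\,\eta_n\to\infty\;.
\end{equation}

\subsection{Several groups of data}

For groups delimited by $0=n_0<n_1<\dots<n_L=n$, set
\begin{equation}\label{eq:T}
T(n_1,\dots,n_{L-1})=\sum_{l=0}^{L-1}(n_{l+1}-n_l)\,\|\bar{\mathbf Z}_{n_l+1:n_{l+1}}-\bar{\mathbf Z}_{1:n}\|^2\;.
\end{equation}
For $L=2$ this is $S_n(n_1)$. The following result is proved in Appendix~\ref{app:null}.

\begin{theorem}\label{th:null}
Assume {\rm(A)} and \eqref{eq:eta}, and that each $(n_{l+1}-n_l)/n$ has a positive limit. Under the null hypothesis, $T(n_1,\dots,n_{L-1})\inlaw\chi^2_{(L-1)K}$.
\end{theorem}

\subsection{Power of the two-sample test}

Let $n_1=\lfloor nt_1\rfloor$ with $0<t_1<1$. Consider the alternative under which the first $n_1$ observations have density $f$ and the others have density $f(\cdot-\boldsymbol\delta/\sqrt n)$. Hotelling's statistic then converges to the non-central law $\chi^2_K(t_1(1-t_1)\boldsymbol\delta'C^{-1}\boldsymbol\delta)$. The next theorem is proved in Appendix~\ref{app:power}.

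\begin{theorem}\label{th:power}
Assume {\rm(A)} and \eqref{eq:eta}. There is a lower triangular matrix $A$, depending only on $f$, such that, with $J=A'A$,
\[
S_n(n_1)\inlaw\chi^2_K\big(t_1(1-t_1)\,\boldsymbol\delta'J\boldsymbol\delta\big)
\]
under the above alternative, for every $\boldsymbol\delta$. Moreover:
\begin{itemize}
\item[(i)] $\det(JC)\ge1$;
\item[(ii)] more generally, $\det J_{SS}\ge\det\big((C^{-1})_{SS}\big)$ for every set of coordinates $S=\{k,\dots,K\}$;
\item[(iii)] $J=C^{-1}$ if $f$ is Gaussian, and $J\ge C^{-1}$ if the coordinates are independent.
\end{itemize}
\end{theorem}

Part (ii) says that the guarantee also holds within the shifts that only affect a given subset of the coordinates, provided that this subset is placed last. By (iii), nothing is lost for Gaussian data, however strong the correlations. Since Hotelling's test is efficient for such data, the constant in (i) cannot be improved.

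The asymptotic relative efficiency in the direction $\boldsymbol\delta$ is $e(\boldsymbol\delta)=\boldsymbol\delta'J\boldsymbol\delta/\boldsymbol\delta'C^{-1}\boldsymbol\delta$. We measure sets of directions by the uniform distribution on the Mahalanobis sphere, on which Hotelling's test has constant power. This is the distribution for which that test has the best average power in the Gaussian model \citep{wald}.

\begin{coro}\label{coro}
Assume {\rm(A)} and let $\boldsymbol\delta=C^{1/2}\mathbf u$, with $\mathbf u$ uniform on the unit sphere. Then $\PE[\log e(\boldsymbol\delta)]\ge0$, and
\[
\P\{e(\boldsymbol\delta)\le x\}\le x^{K/2}\qquad\text{for all } x>0\;.
\]
\end{coro}

For $K=57$, the largest dimension in the genomic application of \cite{llc}, the asymptotic efficiency is therefore below $0.8$ in fewer than $0.2\%$ of the directions, and below $0.5$ in a fraction smaller than $3\times10^{-9}$.

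The next proposition, proved in Appendix~\ref{app:ex}, shows that the classical scores have no such property, and that an average over directions is needed in Theorem~\ref{th:power}. Its first part uses a gross error model, in the spirit of \cite{bj}.

\begin{prop}\label{prop}
{\rm(i)} Let $K\ge2$. For the coordinatewise Wilcoxon test and for the coordinatewise normal scores test, there are mixtures of two Gaussian densities along which $K-1$ of the $K$ principal efficiencies tend to zero while the last one stays bounded. In particular, their geometric mean tends to zero.

{\rm(ii)} For $K=2$ and the statistic $S_n$, the infimum of $e(\boldsymbol\delta)$ over all $\boldsymbol\delta\ne0$ and all $f$ satisfying {\rm(A)} is zero.
\end{prop}

\section{Change-point estimation and detection}\label{sec:cp}

\subsection{Multiple change-point estimation}

The scores do not depend on the segmentation, and \eqref{eq:T} is a sum over segments. Once they are available, the dynamic programming recursion used by \cite{llc} maximises $T(n_1,\dots,n_{L-1})$ in $O((K+L)n^2)$ operations. Permutations give an exact $p$-value for this maximum, for any $L$.

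\subsection{Significance and power of the change-point tests}

Define the weights and the cumulative sum process
\[
c_i(t)=\frac{\1\{i\le\lfloor nt\rfloor\}-\lfloor nt\rfloor/n}{\sqrt n}\;,\qquad
\mathbf V_n(t)=\sum_{i=1}^nc_i(t)\mathbf Z_i\;,\qquad 0\le t\le1\;.
\]
We consider tests that reject when $\|\mathbf V_n\|_*>c$. Here $\|\cdot\|_*$ is a seminorm on $\R^K$-valued paths, continuous for the uniform norm, and unchanged when the path is multiplied by an orthogonal matrix. One example is $\sup_t\|\mathbf V(t)\|$, whose null limit was computed by \cite{kiefer}. Another is
\[
\|\mathbf V\|_*^2=\sup\sum_{l=0}^{L-1}\frac{\|\mathbf V(t_{l+1})-\mathbf V(t_l)\|^2}{t_{l+1}-t_l}\;,
\]
the supremum being over $0=t_0<\dots<t_L=1$ with all gaps at least a fixed positive number. It corresponds to maximising \eqref{eq:T} over segments that are not too short. The \emph{Gaussian counterpart} of such a test is obtained by replacing $\mathbf Z_i$ with $\hat C^{-1/2}\mathbf X_i$, where $\hat C$ is the empirical covariance matrix.

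Let $\theta:[0,1]\to\R^p$ be a step function with finitely many jumps, let $\Delta$ be a $K\times p$ matrix, and consider the alternatives
\begin{equation}\label{eq:alt}
\mathbf X_i=\boldsymbol\varepsilon_i+n^{-1/2}\Delta\,\theta(i/n)\;,\qquad \boldsymbol\varepsilon_i\text{ i.i.d.\ with density } f\;.
\end{equation}
Set $D(t)=\int_0^t\theta-t\int_0^1\theta$, and let $\mathbf B$ be a vector of $K$ independent Brownian bridges. The following theorem is proved in Appendices~\ref{app:null} and~\ref{app:cp}.

\begin{theorem}\label{th:cp}
Assume {\rm(A)} and \eqref{eq:eta}, and let $A$ be the matrix of Theorem~\ref{th:power}.
\begin{itemize}
\item[(i)] Under \eqref{eq:alt}, $\mathbf V_n$ converges weakly to $\mathbf B+A\Delta D$.
\item[(ii)] Suppose that $c$ is not an atom of $\|\mathbf B\|_*$. Let $\pi_R(\Delta)$ and $\pi_G(\Delta)$ be the limiting powers of the rank test and of its Gaussian counterpart. Then $\pi_R(0)=\pi_G(0)$, and if the columns of $\Delta$ are independent $\mathcal N(0,\kappa C)$ vectors, with any $\kappa>0$, then $\PE[\pi_R(\Delta)]\ge\PE[\pi_G(\Delta)]$.
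\end{itemize}
\end{theorem}

The comparison holds at every level and for every signal strength, whatever the number and the positions of the changes.

\section{Highly multivariate data}\label{sec:high}

Corollary~\ref{coro} is most informative when $K$ is large, but it is obtained by letting $n$ grow with $K$ fixed. We now let $K=K_n$ and $f=f_n$ vary, under a uniform version of (A).
\begin{itemize}
\item[(B)] Each $f_n$ satisfies (A). After centring the coordinates and scaling them to unit variance, their squares are uniformly integrable over $k$ and $n$, and $I_{kk}\le M$ for a constant $M$.
\end{itemize}
Bounded kurtoses are enough for the first condition. For Gaussian data, the second one means that the variance inflation factors are bounded. The largest eigenvalue of the correlation matrix may be of order $K$.

In this section the series is $\mathbf Y_1,\dots,\mathbf Y_N,\mathbf X_1,\dots,\mathbf X_n$. The first $N$ observations are i.i.d.\ with density $f$, independent of the others, and serve only to compute $\hat\phi$, $\hat W$ and $\hat\Omega$. We require
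\begin{equation}\label{eq:rates}
K\to\infty\;,\qquad N/n\to0\;,\qquad\eta\to0\;,\qquad N\eta^2/K\to\infty\;.
\end{equation}
Such a choice exists whenever $K\to\infty$ and $K=o(n)$: take $N=\lceil\sqrt{nK}\rceil$ and $\eta=(K/N)^{1/4}$. Following \cite{bai} and \cite{chen:qin}, we remove the diagonal terms from $\|\mathbf V_n(t)\|^2$ and define
\[
Q_n(t)=\frac{1}{\sqrt2\,\|\hat\Omega\|_F}\sum_{i\ne j}c_i(t)c_j(t)\,\mathbf Z_i'\mathbf Z_j\;,
\]
where $\|\cdot\|_F$ is the Frobenius norm. The test rejects when $\sup_{t\in\mathcal T}Q_n(t)>c$, for a non-empty closed set $\mathcal T\subset[0,1]$. A singleton gives a two-sample test and $\mathcal T=[0,1]$ a change-point test.

The relevant alternatives are now
\begin{equation}\label{eq:althigh}
\mathbf X_i=\boldsymbol\varepsilon_i+\boldsymbol\delta_i\;,\qquad
\boldsymbol\delta_i=K^{1/4}n^{-1/2}\,C^{1/2}O\,\theta(i/n)\;,
\end{equation}
where $\theta$ is a fixed step function as in \eqref{eq:alt}. The $K\times p$ matrix $O$ has orthonormal columns and specifies the direction of the changes. Let $\mathbb G$ be the continuous centred Gaussian process with covariance $(s\wedge t-st)^2$, and set
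\[
\pi^\star=\P\Big(\sup_{t\in\mathcal T}\big\{\mathbb G(t)+\|D(t)\|^2/\sqrt2\big\}>c\Big)\;.
\]
Suppose for a moment that the data are Gaussian and that $C$ is known, and use $C^{-1/2}(\mathbf X_i-\PE\boldsymbol\varepsilon_1)$ and $\Id_K$ in place of $\mathbf Z_i$ and $\hat\Omega$. Then $Q_n$ converges weakly to $\mathbb G+\|D\|^2/\sqrt2$ (see \citealp{hh}, or the end of Appendix~\ref{app:high}). Thus $\pi^\star$ is the benchmark power of the Gaussian procedure. The following theorem is proved in Appendix~\ref{app:high}.

\begin{theorem}\label{th:high}
Assume {\rm(B)} and \eqref{eq:rates}.
\begin{itemize}
\item[(i)] Under the null hypothesis, $Q_n$ converges weakly to $\mathbb G$.
\item[(ii)] Let $\pi_n(O)$ be the power of the test against \eqref{eq:althigh}. For every $\epsilon>0$, the uniform (Haar) measure of $\{O:\pi_n(O)<\pi^\star-\epsilon\}$ tends to zero.
\end{itemize}
\end{theorem}

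In the two-sample problem, $\pi^\star$ is also the limiting power of Hotelling's test on Gaussian data, and no test of the same level has a larger limiting average power on such data. The bound in (ii) is then optimal. The range $K=o(n)$ is the one in which Hotelling's test itself reaches $\pi^\star$ \citep{bai}.

\section{Conclusion}

The inefficiency of marginal rank tests under dependence can be confined to a small set of directions, without leaving the class of sums of marginal rank scores. With scores chosen by \eqref{eq:prog}, the Chernoff--Savage bound holds in geometric mean for every density satisfying (A). Under (B), it holds asymptotically in almost every direction when the dimension grows more slowly than the sample size.

Several questions remain. Theorem~\ref{th:high} uses a change-free training block, which Theorems~\ref{th:null} to~\ref{th:cp} do not need, and it does not cover dimensions proportional to $n$. Ties, censoring and serial dependence are not treated. Finally, our results on power are asymptotic and we report no numerical experiments, so the choice of $\eta$ and of the order of the coordinates in finite samples is left open.

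\appendix

\section{Appendix: Preliminary lemmas}\label{app:lem}

Throughout, $\mathbf X$ has density $f$. Let $F_k$, $f_k$ and $q_k$ be the c.d.f., the density and the quantile function of $X_k$, and put $U_k=F_k(X_k)$ and $g_k=f_k\circ q_k$. Define $\phi$ like $\hat\phi$, with $F_k$ in place of $\hat F_k$. Let $G$ be the covariance operator of $\phi(\mathbf X)$, and $\psi_w=\ip{w}{\phi(\cdot)}$. Then $\PE\psi_w=0$ and $\PE\psi_w^2=\ip{w}{Gw}$.

We use three standard consequences of (A). First, $f_k$ has an absolutely continuous version, with Fisher information at most $I_{kk}$. Applying the Cauchy--Schwarz inequality to $\int|f_k'|$ gives
\begin{equation}\label{eq:holder}
|f_k(x)-g_k(u)|\le\{I_{kk}|F_k(x)-u|\}^{1/2}\;,\qquad f_k\le I_{kk}^{1/2}\;.
\end{equation}
Second, $\PE[\1\{X_l\ge x\}\ell_j(\mathbf X)]$ equals $f_j(x)$ if $l=j$ and $0$ otherwise, whence
\begin{equation}\label{eq:ibp}
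\PE[\psi_w\ell_j]=\int_0^1w_jg_j\;.
\end{equation}
Third, $\PE[\mathbf X\ell(\mathbf X)']=\Id_K$, whence $C^{-1}\le I$.

The \emph{slope matrix} of the fitted scores is the lower triangular matrix $\hat A$ with entries $\hat A_{kj}=\int_0^1\hat w^k_jg_j$. To bound it, we approximate the data by Lipschitz functions of the $U_k$. For an integer $b\ge3$, let $q_{k,b}$ be the continuous function that interpolates $q_k$ linearly between $1/b,2/b,\dots,1-1/b$ and is constant outside $[1/b,1-1/b]$. Let $v_{k,b}\ge0$ be its derivative, and
\[
\tau_k(b)=\int_{(0,1)\setminus[1/b,1-1/b]}\{q_k(u)-\PE X_k\}^2\,\rmd u\;.
\]

\begin{lemma}\label{lem:approx}
$\displaystyle\int_0^1\sqrt{g_kv_{k,b}}\ge1-\frac2b$, $\displaystyle\quad\int_0^1(q_k-q_{k,b})^2\le10\,\tau_k(b)\quad$ and $\displaystyle\quad\int_0^1v_{k,b}^2\le4b^2\tau_k(b)$.
\end{lemma}

\noindent\emph{Proof.} Drop the index $k$, assume that $\PE X=0$, and write $\tau=\tau(b)$. Let $h_r$ be the increment of $q$ over the $r$th of the $b-2$ inner intervals. On this interval $v_b=bh_r$. The integral of $\sqrt g$ over it is the integral of $f^{3/2}$ over an interval of length $h_r$ and probability $1/b$, which is at least $b^{-3/2}h_r^{-1/2}$ by Jensen's inequality. Each inner interval therefore contributes at least $1/b$ to the first integral.

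By monotonicity of $q$, we have $q_b^2\le b\tau$, so that $\sum_rh_r^2\le(\sum_rh_r)^2\le4b\tau$. The inner intervals contribute at most $\sum_rh_r^2/b\le4\tau$ to the second integral, and the two outer ones at most $2\tau+2(2/b)b\tau=6\tau$. The third integral equals $b\sum_rh_r^2$. \hfill$\square$

\medskip
Let $\mathbf e_j\in\cH$ have $j$th component $v_{j,b}$ and all other components zero. Define the $K\times K$ matrices
\[
\hat C_b=\big(\ip{\mathbf e_j}{(\hat G+\eta)\mathbf e_l}\big)_{j,l}\;,\qquad C_b=\big(\ip{\mathbf e_j}{G\mathbf e_l}\big)_{j,l}\;.
\]
Note that $C_b$ is the covariance matrix of $(q_{j,b}(U_j))_j$, while $C$ is that of $(q_j(U_j))_j$. For a positive definite matrix $P$, put
\[
s_k(P)^2=\min\{\beta'P\beta:\ \beta_k=1,\ \beta_j=0\text{ for }j>k\}\;.
\]
The $s_k(P)$ are the diagonal entries of the Cholesky factor of $P$, so $\prod_ks_k(P)^2=\det P$. The next lemma is the key inequality. It holds for every training sample without ties.

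\begin{lemma}\label{lem:key}
$\hat A_{kk}\ge(1-2/b)^2/s_k(\hat C_b)$ for all $k$. In particular, $\det\hat A\ge(1-2/b)^{2K}(\det\hat C_b)^{-1/2}$.
\end{lemma}

\noindent\emph{Proof.} Let $\beta$ attain the minimum that defines $s_k(\hat C_b)$, and let $v=\sum_j\beta_j\mathbf e_j$. Then $v\in\cH_k$ and $v_k=v_{k,b}$. By Lemma~\ref{lem:approx}, the Cauchy--Schwarz inequality and \eqref{eq:foc},
\[
(1-2/b)^2\le\Big(\int\sqrt{g_kv_k}\Big)^2\le\int\hat w^k_kg_k\int\frac{v_k}{\hat w_k^k}=\hat A_{kk}\,\ip{v}{(\hat G+\eta)\hat w^k}\;.
\]
For the inner product defined by $\hat G+\eta$, the vector $\hat w^k$ has norm $1$ by \eqref{eq:orth}, and $v$ has norm $s_k(\hat C_b)$. A second use of the Cauchy--Schwarz inequality ends the proof. \hfill$\square$

\medskip
Let $\hat q_j$ be the empirical quantile function of the training sample, so that $u\le\hat F_j(x)$ if and only if $x\ge\hat q_j(u)$. Set $d_j=\sup_u|F_j(\hat q_j(u))-u|$. For a shift $\boldsymbol\delta$, put $d_j(\boldsymbol\delta)=d_j+I_{jj}^{1/2}|\delta_j|$. By \eqref{eq:holder},
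\begin{equation}\label{eq:dj}
|F_j(\hat q_j(u)-s)-u|\le d_j(\boldsymbol\delta)\qquad\text{whenever } |s|\le|\delta_j|\;.
\end{equation}
Let $G_{\boldsymbol\delta}$ be the covariance operator of $\hat\phi(\mathbf X+\boldsymbol\delta)$ given the training sample, for $\mathbf X$ independent of it.

\begin{lemma}\label{lem:cov}
If the training sample is i.i.d.\ with density $f$, then, for a universal constant $c_0$,
\[
\PE d_j^2\le\frac{c_0}N\;,\qquad\PE\|\hat G-G\|_{\rm HS}^2\le\frac{c_0K^2}N\;,\qquad
\|G_{\boldsymbol\delta}-G\|_{\rm HS}^2\le4K\sum_jd_j(\boldsymbol\delta)^2\;,
\]
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.
\end{lemma}

\noindent\emph{Proof.} The variable $d_j$ is a Kolmogorov--Smirnov distance, which gives the first bound. The $(j,l)$ block of $G$ has kernel $\gamma_{jl}(u,v)$, the covariance of $\1\{U_j\ge u\}$ and $\1\{U_l\ge v\}$. This kernel is $1$-Lipschitz in each argument. The same block of $G_{\boldsymbol\delta}$ has kernel $\gamma_{jl}(F_j(\hat q_j(u)-\delta_j),F_l(\hat q_l(v)-\delta_l))$, and the third bound follows from \eqref{eq:dj}.

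The block of $\hat G$ has kernel $\hat\gamma_{jl}(F_j(\hat q_j(u)),F_l(\hat q_l(v)))$, where $\hat\gamma_{jl}$ is the empirical version of $\gamma_{jl}$, computed from the variables $F_j(Y_{i,j})$ and $F_l(Y_{i,l})$. It differs from $\gamma_{jl}(u,v)$ by at most $\sup|\hat\gamma_{jl}-\gamma_{jl}|+d_j+d_l$. Quadrants form a Vapnik--Chervonenkis class, so $\PE\sup|\hat\gamma_{jl}-\gamma_{jl}|^2$ is at most a universal constant divided by $N$. Summing over the $K^2$ blocks gives the second bound. \hfill$\square$

\begin{lemma}\label{lem:sphere}
If $P$ is an invertible $K\times K$ matrix and $\mathbf u$ is uniform on the unit sphere, then $\PE\|P\mathbf u\|^{-K}=1/|\det P|$. Hence $\P(\|P\mathbf u\|^2\le x)\le x^{K/2}/|\det P|$.
\end{lemma}

\noindent\emph{Proof.} Compute the volume of $\{\mathbf y:\|P\mathbf y\|\le1\}$ in polar coordinates, then apply Markov's inequality. \hfill$\square$

\section{Appendix: Proof of Theorem~\ref{th:null} and Theorem~\ref{th:cp}(i)}\label{app:null}

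Here $K$ is fixed and $N=n$. We work under the null hypothesis until the last step.

\paragraph{The limiting scores.}
Call $w\in\cH_k$ admissible if $w_k>0$ and $\log w_k$ is integrable, and set $\Lambda_k(w)=\frac12\ip{w}{Gw}-\int\log w_k$. The entropy $H_k=-\int\log g_k$ of $f_k$ is finite, because $f_k$ is bounded and has a finite variance. By Jensen's inequality and \eqref{eq:ibp},
\[
\int\log w_k\le H_k+\log\int w_kg_k\le H_k+\tfrac12\log\{I_{kk}\ip{w}{Gw}\}\;.
\]
Therefore $\lambda_k=\inf\Lambda_k$ is finite. Since $\Lambda_k((w+v)/2)\ge\lambda_k$ and $-\log$ is convex,
\[
\tfrac14\PE(\psi_w-\psi_v)^2\le\Lambda_k(w)+\Lambda_k(v)-2\lambda_k
\]
for admissible $w$ and $v$. Along a minimising sequence, $\psi_v$ thus converges in $L^2(f)$ to a centred function $\Psi_k$, and
\begin{equation}\label{eq:strong}
\tfrac14\PE(\psi_w-\Psi_k)^2\le\Lambda_k(w)-\lambda_k\qquad\text{for every admissible } w\;.
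\end{equation}
Set $\boldsymbol\Psi=(\Psi_1,\dots,\Psi_K)'$ and $A=\PE[\boldsymbol\Psi\ell']$.

\paragraph{Convergence of the fitted scores.}
By Lemma~\ref{lem:cov} and \eqref{eq:eta}, $\rho_n=\|\hat G-G\|_{\rm op}=o_p(\eta)$. When $\rho_n\le\eta/2$, we have for every fixed admissible $v$
\[
\Lambda_k(\hat w^k)+\tfrac\eta4\|\hat w^k\|^2\le\hat\Lambda_k(\hat w^k)\le\hat\Lambda_k(v)\le\Lambda_k(v)+\eta\|v\|^2\;.
\]
Hence $\Lambda_k(\hat w^k)\to\lambda_k$ and $\eta\|\hat w^k\|^2\to0$ in probability. By \eqref{eq:strong}, the $L^2(f)$ distance between $\psi_{\hat w^k}$ and $\Psi_k$ tends to zero in probability. Now \eqref{eq:orth} gives $\hat W^*G\hat W\to\Id_K$, and \eqref{eq:ibp} gives $\hat A\to A$, both in probability. So $\boldsymbol\Psi$ has covariance matrix $\Id_K$, and $A$ is lower triangular.

Let $|\cdot|_n$ denote the empirical standard deviation over $i=1,\dots,n$. For a fixed admissible $v$,
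\[
|Z_{i,k}-\Psi_k(\mathbf X_i)|_n\le\ip{\hat w^k-v}{\hat G(\hat w^k-v)}^{1/2}+|\ip{v}{\hat\phi(\mathbf X_i)-\phi(\mathbf X_i)}|_n+|\psi_v(\mathbf X_i)-\Psi_k(\mathbf X_i)|_n\;.
\]
The middle term tends to zero by the Glivenko--Cantelli theorem. The other two tend in probability to $\{\PE(\psi_v-\Psi_k)^2\}^{1/2}$, the first because $\rho_n\|\hat w^k-v\|^2\to0$ and the last by the law of large numbers. This limit can be made arbitrarily small, so
\begin{equation}\label{eq:close}
|Z_{i,k}-\Psi_k(\mathbf X_i)|_n\to0\quad\text{in probability.}
\end{equation}

\paragraph{Convergence of the process.}
Given the unordered sample, the vectors $\mathbf Z_i-\boldsymbol\Psi(\mathbf X_i)$ are a uniformly random permutation of fixed vectors. If numbers $y_i$ with sum zero are permuted at random, the maximum of their squared partial sums has expectation at most a constant times $\sum_iy_i^2$. (Apply Doob's inequality to the martingale $(n-m)^{-1}\sum_{i\le m}y_i$ for $m\le n/2$, and use symmetry for $m>n/2$.) With \eqref{eq:close}, this yields
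\begin{equation}\label{eq:repr}
\sup_t\Big\|\mathbf V_n(t)-\sum_ic_i(t)\boldsymbol\Psi(\mathbf X_i)\Big\|=o_p(1)\;,
\end{equation}
and Donsker's theorem shows that $\mathbf V_n$ converges weakly to $\mathbf B$. Theorem~\ref{th:null} follows, since
\[
T(n_1,\dots,n_{L-1})=\sum_l\frac{\|\mathbf V_n(n_{l+1}/n)-\mathbf V_n(n_l/n)\|^2}{(n_{l+1}-n_l)/n}\;.
\]

Under (A) the location model is differentiable in quadratic mean. The log-likelihood ratio of \eqref{eq:alt} to the null hypothesis is therefore
\[
n^{-1/2}\sum_i\theta(i/n)'\Delta'\ell(\mathbf X_i)-\tfrac12\int_0^1\theta'\Delta'I\Delta\theta+o_p(1)
\]
\citep[Chapter 7]{vdv}. The alternatives are contiguous, so \eqref{eq:repr} and tightness remain valid under them. The covariance between $\sum_ic_i(t)\boldsymbol\Psi(\mathbf X_i)$ and the leading term above tends to $A\Delta D(t)$. Le Cam's third lemma identifies the limit as $\mathbf B+A\Delta D$, which proves Theorem~\ref{th:cp}(i). The same argument, with $\PE[\mathbf X\ell']=\Id_K$, gives the limit $\mathbf B+C^{-1/2}\Delta D$ for the Gaussian counterpart.

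\section{Appendix: Proof of Theorem~\ref{th:power} and Corollary~\ref{coro}}\label{app:power}

The limit law of $S_n(n_1)$ follows from Theorem~\ref{th:cp}(i) with $\Delta=\boldsymbol\delta$ and $\theta(t)=\1\{t>t_1\}$.

For fixed $b$, we have $\hat C_b\to C_b$ and $\hat A\to A$ in probability under the null hypothesis. By Lemma~\ref{lem:approx}, $C_b\to C$ as $b\to\infty$. Passing to the limit in Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:diag}
A_{kk}\ge1/s_k(C)\;,\qquad1\le k\le K\;.
\end{equation}
Let $A_0$ be the inverse of the lower Cholesky factor of $C$. It is lower triangular with diagonal entries $1/s_k(C)$, and $A_0'A_0=C^{-1}$. For $S=\{k,\dots,K\}$, triangularity gives
\[
\det J_{SS}=\prod_{j\in S}A_{jj}^2\;,\qquad\det\big((C^{-1})_{SS}\big)=\prod_{j\in S}s_j(C)^{-2}\;.
\]
Together with \eqref{eq:diag}, this proves (ii), and (i) is the case $k=1$.

Since $\boldsymbol\Psi$ is orthonormal, $J\le I$. If $f$ is Gaussian, then $I=C^{-1}$, and (i) forces $J=C^{-1}$. If the coordinates are independent, setting $w_j=0$ for $j<k$ does not increase $\Lambda_k$. Then $\Psi_k$ is a limit of functions $\psi_w$ with a single non-zero component, $A$ is diagonal by \eqref{eq:ibp}, and \eqref{eq:diag} gives $J\ge C^{-1}$.

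For Corollary~\ref{coro}, apply Lemma~\ref{lem:sphere} to $P=AC^{1/2}$, for which $e(\boldsymbol\delta)=\|P\mathbf u\|^2$ and $\det P\ge1$. The bound on $\PE[\log e(\boldsymbol\delta)]$ follows from $\PE[e(\boldsymbol\delta)^{-K/2}]\le1$ by Jensen's inequality.

\section{Appendix: Proof of Proposition~\ref{prop}}\label{app:ex}

Let $\varphi$ and $\Phi$ be the standard normal density and c.d.f.

(i) For $0<\epsilon<1/2$, take
\[
f=(1-\epsilon)\,\mathcal N\big(0,(1-\epsilon^5)\1\1'+\epsilon^5\Id_K\big)+\epsilon\,\mathcal N(0,\epsilon^4\Id_K)\;.
\]
All marginals have c.d.f.\ $F_1(x)=(1-\epsilon)\Phi(x)+\epsilon\Phi(x/\epsilon^2)$. With the score function $h(u)=u$ or $h=\Phi^{-1}$, the coordinatewise test has efficacy matrix $a^2\Sigma^{-1}$, where $a=\int h'(F_1)f_1^2$ and $\Sigma$ is the covariance matrix of $(h(U_k))_k$ \citep{puri:sen}. The function $\varphi\circ\Phi^{-1}$ is concave and non-negative, so $1\le h'(F_1(x))\le2/\varphi(x)$ for both scores. Hence
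\[
a\le2\int\frac{f_1^2}{\varphi}\le4\Big(1+\frac{\epsilon^2}{\epsilon^2\sqrt{2-\epsilon^4}}\Big)\le8\;.
\]
By exchangeability, $C$ and $\Sigma$ are multiples of the identity on $\1^\perp$, and $\1$ is an eigenvector of both. On $\1^\perp$ the eigenvalue of $C$ is at most $2\epsilon^5$. That of $\Sigma$ is $\frac12\PE\{h(U_1)-h(U_2)\}^2$. We bound it below by keeping only the second component of the mixture and using $|F_1(x)-F_1(y)|\ge\epsilon|\Phi(x/\epsilon^2)-\Phi(y/\epsilon^2)|$, which gives $\epsilon^3/12$. So $K-1$ principal efficiencies are $O(\epsilon^2)$.

Each component of the mixture is a centred Gaussian with non-negative correlations, and the centred score is an odd increasing function of $x$. The entries of $\Sigma$ are thus non-negative, and its eigenvalue on $\1$ is at least $\var h(U_1)$. That of $C$ is at most $K$, so the last efficiency is bounded.

(ii) Let $\mathbf N=(N_1,N_2)'$ be Gaussian with standard marginals and correlation $\rho$. For this distribution $J=I$, so that $\ell=A'\boldsymbol\Psi$. It follows that $A=A_0$ and $\boldsymbol\Psi=A_0\mathbf N$, with $A_0$ the inverse Cholesky factor of the covariance matrix of $\mathbf N$.

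Now let $\mathbf X=(N_1,h(N_2))'$, with $h(y)=y+3\sin(my)/(5m)$. This distribution satisfies (A). The ranks are unchanged, so \eqref{eq:close} shows that $\boldsymbol\Psi(\mathbf X)=A_0\mathbf N$. Integration by parts gives $A=A_0\diag(1,\PE[1/h'(N_2)])$. As $m\to\infty$, $\PE[1/h'(N_2)]\to5/4$ and $C$ tends to the covariance matrix of $\mathbf N$. For $\boldsymbol\delta=(1,4/5)'$ we obtain
\[
e(\boldsymbol\delta)\to\frac{2}{1+\rho}\cdot\frac{1-\rho^2}{1.64-1.6\rho}\;,
\]
which tends to zero as $\rho\to1$.

\section{Appendix: Proof of Theorem~\ref{th:cp}(ii)}\label{app:cp}

We use the following theorem of \cite{cfm}. If $\gamma$ is the standard Gaussian measure on $\R^d$ and $\mathcal K$ is convex and centrally symmetric, then $s\mapsto\gamma(\diag(e^{s_1},\dots,e^{s_d})\mathcal K)$ is log-concave on $\R^d$.

For a $K\times p$ matrix $P$, let $a(P)=\P(\|\mathbf B+PD\|_*\le c)$. The path $PD$ belongs to the Cameron--Martin space of $\mathbf B$, so $c$ is not an atom of $\|\mathbf B+PD\|_*$. By Appendix~\ref{app:null}, $\pi_R(\Delta)=1-a(A\Delta)$ and $\pi_G(\Delta)=1-a(C^{-1/2}\Delta)$.

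The function $a$ is log-concave, because Gaussian measures are log-concave and $\|\cdot\|_*$ is convex. It is also invariant under left multiplication by orthogonal matrices. Its level sets $\mathcal K_r=\{P:a(P)>r\}$ are therefore convex, centrally symmetric and invariant under permutations of the rows.

Write $\Delta=C^{1/2}\Gamma$, where $\Gamma$ has i.i.d.\ $\mathcal N(0,\kappa)$ entries. Let $e^{s_1},\dots,e^{s_K}$ be the singular values of $AC^{1/2}$. Their logarithms have mean $\bar s\ge0$, by Theorem~\ref{th:power}(i). By orthogonal invariance, $a(A\Delta)$ has the same law as $a(\diag(e^s)\Gamma)$. The function $s\mapsto\P(\diag(e^s)\Gamma\in\mathcal K_r)$ is log-concave by the quoted theorem, and symmetric in $s_1,\dots,s_K$. Averaging $s$ over permutations gives
\[
\P(\diag(e^s)\Gamma\in\mathcal K_r)\le\P(e^{\bar s}\Gamma\in\mathcal K_r)\le\P(\Gamma\in\mathcal K_r)\;.
\]
Integrating over $r\in(0,1)$ yields $\PE[a(A\Delta)]\le\PE[a(C^{-1/2}\Delta)]$, as required.

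\section{Appendix: Proof of Theorem~\ref{th:high}}\label{app:high}

We take $O$ uniformly distributed and independent of the training sample and of the $\boldsymbol\varepsilon_i$. Rescaling the coordinates changes neither the statistic nor the joint law of the standardised shifts. We may thus assume that the coordinates are centred with unit variance. Then $\det C\le1$ and $\tr C^{-1}\le MK$, and $\tau(b)=\sup_{n,k}\tau_k(b)$ tends to zero as $b\to\infty$.

Let $\mathbf m_i$ and $\Omega_i$ be the mean and the covariance matrix of $\mathbf Z_i$ given the training sample and $O$. Let $\mathbf m$ be the mean in the absence of shift. Since $\theta$ is a step function, the $\boldsymbol\delta_i$, $\mathbf m_i$ and $\Omega_i$ take a bounded number of values.

\paragraph{Step 1: the determinant bound.}
We show that
\begin{equation}\label{eq:logdet}
\log\det(\hat AC^{1/2})\ge-o_p(K)\;.
\end{equation}
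Fix $b$ and $\epsilon>0$, and set $P=C+\epsilon\Id_K$. By concavity of $\log\det$, used twice,
\[
\log\det\hat C_b\le\log\det P+\tr(P^{-1}\hat C_b)-K\le\log\det C+\epsilon MK+\tr(P^{-1}\hat C_b)-K\;.
\]
Write $\hat C_b=C_b+E+\eta\diag(\|\mathbf e_j\|^2)$. By Minkowski's inequality and Lemma~\ref{lem:approx},
\[
\{\tr(P^{-1}C_b)\}^{1/2}\le\{\tr(P^{-1}C)\}^{1/2}+\{10K\tau(b)/\epsilon\}^{1/2}\le\sqrt K\,\big(1+\{10\tau(b)/\epsilon\}^{1/2}\big)\;.
\]
The $\mathbf e_j$ are orthogonal with $\|\mathbf e_j\|^2\le4b^2$, so $\|E\|_F\le4b^2\|\hat G-G\|_{\rm HS}$. Lemma~\ref{lem:cov} then gives
\[
|\tr(P^{-1}E)|\le\epsilon^{-1}\sqrt K\,\|E\|_F=O_p(K^{3/2}/\sqrt N)=o_p(K)\;.
\]
The ridge term contributes at most $4b^2\eta K/\epsilon=o(K)$. Insert these bounds in Lemma~\ref{lem:key}, and let $n\to\infty$, then $b\to\infty$, then $\epsilon\to0$. This proves \eqref{eq:logdet}.

\paragraph{Step 2: means and covariances.}
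Each coordinate $\delta_j$ of a shift $\boldsymbol\delta=\boldsymbol\delta_i$ has the law of a coordinate of a uniform vector on a sphere of radius $O(K^{1/4}n^{-1/2})$. So $\PE|\delta_j|^r=O((n\sqrt K)^{-r/2})$ for $r=2,3$, and $\sum_jd_j(\boldsymbol\delta)^2=O_p(K/N)$.

By Lemma~\ref{lem:cov}, the operators $\hat G$, $G$ and $G_{\boldsymbol\delta}$ are within $O_p(K/\sqrt N)$ of each other in Hilbert--Schmidt norm. Since $\Omega_i=\hat W^*G_{\boldsymbol\delta_i}\hat W$ and $\|\hat W\|^2_{\rm op}\le1/\eta$,
\begin{equation}\label{eq:omega}
\max_i\|\Omega_i-\hat\Omega\|_F+\|\hat W^*G\hat W-\hat\Omega\|_F=O_p\Big(\frac{K}{\eta\sqrt N}\Big)=o_p(\sqrt K)\;.
\end{equation}
By \eqref{eq:ibp}, $\hat A_{kk}^2\le M(\hat W^*G\hat W)_{kk}$. By \eqref{eq:logdet}, the geometric mean of the $\hat A_{kk}^2$ is at least $1-o_p(1)$. Hence $\tr(\hat W^*G\hat W)\ge(1-o_p(1))K/M$. With \eqref{eq:omega} and \eqref{eq:orth}, we get
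\begin{equation}\label{eq:frob}
(1/M-o_p(1))\sqrt K\le\|\hat\Omega\|_F\le\sqrt K\;.
\end{equation}

The conditional mean of $\hat\phi(\mathbf X+\boldsymbol\delta)_j(u)$ is $u-F_j(\hat q_j(u)-\delta_j)$. By \eqref{eq:dj},
\begin{equation}\label{eq:mean}
\max_i\|\mathbf m_i\|^2=O_p(K/(N\eta))=o_p(1)\;.
\end{equation}
The shift increases this conditional mean by $\int_0^{\delta_j}f_j(\hat q_j(u)-s)\,\rmd s$. By \eqref{eq:holder} and \eqref{eq:dj}, this integral is within $|\delta_j|\{Md_j(\boldsymbol\delta)\}^{1/2}$ of $\delta_jg_j(u)$. Since $\hat W^*$ maps $(\delta_jg_j)_j$ to $\hat A\boldsymbol\delta$,
\[
\|\mathbf m_i-\mathbf m-\hat A\boldsymbol\delta_i\|^2\le\frac M\eta\sum_j\delta_j^2\,d_j(\boldsymbol\delta)=O_p\Big(\frac{\sqrt K}{n\,\eta\sqrt N}\Big)=o_p\Big(\frac{\sqrt K}n\Big)\;.
\]
Let $\boldsymbol\mu(t)=\sum_ic_i(t)\mathbf m_i$ and $D_n(t)=n^{-1/2}\sum_ic_i(t)\theta(i/n)$, so that $D_n(t)\to D(t)$. As $\sum_ic_i(t)=0$ and $\sum_i|c_i(t)|\le\sqrt n$,
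\[
\|K^{-1/4}\boldsymbol\mu(t)-\hat AC^{1/2}OD_n(t)\|=o_p(1)\;.
\]
If $D_n(t)\neq0$, the direction of $OD_n(t)$ is uniform and independent of $\hat A$. For every $x<1$, the bound $x^{K/2}/\det(\hat AC^{1/2})$ of Lemma~\ref{lem:sphere} tends to zero in probability, by \eqref{eq:logdet}. Therefore, for each fixed $t$,
\begin{equation}\label{eq:drift}
\|\boldsymbol\mu(t)\|^2\ge\{\|D(t)\|^2-o_p(1)\}\sqrt K\;.
\end{equation}

Fix a finite set of values of $t$. There are events of probability tending to one, determined by the training sample and $O$, on which the conclusions of \eqref{eq:omega} to \eqref{eq:drift} hold with deterministic $o(\cdot)$ terms. In Steps 3 to 5 we condition on an arbitrary sequence of outcomes in these events.

\paragraph{Step 3: the degenerate part.}
The vectors $\boldsymbol\xi_i=\mathbf Z_i-\mathbf m_i$ are now independent and centred, with $\|\boldsymbol\xi_i\|^2\le K/\eta$. By \eqref{eq:omega} and \eqref{eq:frob}, uniformly in $i$ and $j$,
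\[
\tr(\Omega_i\Omega_j)=(1+o(1))\|\hat\Omega\|_F^2\;,\qquad\|\Omega_i\|_{\rm op}\le1+o(\sqrt K)=o(\sqrt K)\;.
\]
Consider weights $a_{ij}=O(1/n)$ with $\sum_{i<j}a_{ij}^2\to s^2$, and let $W_{ij}=a_{ij}\boldsymbol\xi_i'\boldsymbol\xi_j/\|\hat\Omega\|_F$. We claim that
\begin{equation}\label{eq:clt}
\sum_{i<j}W_{ij}\inlaw\mathcal N(0,s^2)\;.
\end{equation}
The variance tends to $s^2$, which settles the case $s=0$. If $s>0$, Proposition 3.2 of \cite{dejong} gives \eqref{eq:clt} provided that the sums over distinct indices of $\PE W_{ij}^4$, $\PE W_{ij}^2W_{ik}^2$ and $|\PE W_{ij}W_{jk}W_{kl}W_{li}|$ tend to zero. We have $\PE(\boldsymbol\xi_i'\boldsymbol\xi_j)^4\le(K/\eta)^2\tr(\Omega_i\Omega_j)=O(K^3/\eta^2)$, so the first two sums are $O(K/(n\eta^2))=o(1)$. The third is of order at most
\[
K^{-2}\max|\tr(\Omega_i\Omega_j\Omega_k\Omega_l)|\le K^{-2}\max_i\|\Omega_i\|_{\rm op}^2\max_i\|\Omega_i\|_F^2=o(1)\;.
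\]

Let $Q_n^0$ be defined like $Q_n$, with $\boldsymbol\xi_i$ in place of $\mathbf Z_i$. Since $\sum_ic_i(s)c_i(t)\to s\wedge t-st$, \eqref{eq:clt} and the Cram\'er--Wold device show that the finite-dimensional distributions of $Q_n^0$ converge to those of $\mathbb G$.

To prove tightness, let $t_n=\lfloor nt\rfloor/n$. Let $R^-(t)$ and $R^+(t)$ be the sums of $\boldsymbol\xi_i'\boldsymbol\xi_j/(\sqrt2\,n\|\hat\Omega\|_F)$ over the pairs $i\ne j$ with, respectively, $i,j\le nt$ and $i,j>nt$. Then
\[
Q_n^0(t)=(1-t_n)R^-(t)+t_nR^+(t)-t_n(1-t_n)R^-(1)\;.
\]
The process $R^-$ is a martingale. Let $\zeta$ be its increment over a fixed interval of length $h$. By Doob's inequality, the probability that $R^-$ moves by more than $2\epsilon$ from its initial value in this interval is at most $\PE(|\zeta|-\epsilon)_+/\epsilon$. By \eqref{eq:clt}, $\zeta$ is asymptotically normal with variance at most $2h$, and it is bounded in $L^2$. The limit of the bound is therefore $o(h)$ as $h\to0$, uniformly in the position of the interval. Summing over $1/h$ intervals shows that $R^-$ is asymptotically equicontinuous. The same holds for $R^+$ by time reversal. Thus $Q_n^0$ converges weakly to $\mathbb G$.

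\paragraph{Step 4: proof of (i).}
Expanding $\mathbf Z_i=\mathbf m_i+\boldsymbol\xi_i$ gives
\begin{equation}\label{eq:expand}
\sqrt2\,\|\hat\Omega\|_F\{Q_n(t)-Q_n^0(t)\}=\|\boldsymbol\mu(t)\|^2+2\boldsymbol\mu(t)'\sum_ic_i(t)\boldsymbol\xi_i-\sum_ic_i(t)^2\big(2\mathbf m_i'\boldsymbol\xi_i+\|\mathbf m_i\|^2\big)\;.
\end{equation}
Uniformly in $t$, the last sum is bounded in absolute value by $n^{-1}\sum_i(2|\mathbf m_i'\boldsymbol\xi_i|+\|\mathbf m_i\|^2)$. The expectation of this bound is $o(\sqrt K)$, by \eqref{eq:mean} and the bound on $\|\Omega_i\|_{\rm op}$. Under the null hypothesis $\boldsymbol\mu=0$, so (i) follows from \eqref{eq:frob} and Step 3.

\paragraph{Step 5: proof of (ii).}
The middle term of \eqref{eq:expand} has variance at most $\|\boldsymbol\mu(t)\|^2\,o(\sqrt K)$. For any $\epsilon\in(0,1)$, it is therefore at least $-\epsilon\|\boldsymbol\mu(t)\|^2-o_p(\sqrt K)$. With \eqref{eq:frob} and \eqref{eq:drift}, we obtain on the chosen finite set
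\[
Q_n(t)\ge Q_n^0(t)+(1-\epsilon)\|D(t)\|^2/\sqrt2-o_p(1)\;.
\]
Take this set to be a subset $\mathcal T_0$ of $\mathcal T$. The lower limit of the conditional power is then at least
\[
\P\Big(\max_{t\in\mathcal T_0}\big\{\mathbb G(t)+(1-\epsilon)\|D(t)\|^2/\sqrt2\big\}>c\Big)\;.
\]
Since $\mathbb G$ and $D$ are continuous, this probability is arbitrarily close to $\pi^\star$ for a suitable choice of $\mathcal T_0$ and $\epsilon$. Hence the positive part of the difference between $\pi^\star$ and the conditional power tends to zero in probability, and in $L^1$ because it is bounded. Averaging over the training sample gives $\PE(\pi^\star-\pi_n(O))_+\to0$, and Markov's inequality proves (ii).

Finally, consider the Gaussian benchmark of Section~\ref{sec:high}. The $\boldsymbol\xi_i$ are then standard normal, so $\PE(\boldsymbol\xi_i'\boldsymbol\xi_j)^4=O(K^2)$ and Step 3 applies. Moreover $\boldsymbol\mu(t)=K^{1/4}OD_n(t)$, and the middle term of \eqref{eq:expand} is $O_p(K^{1/4})$ uniformly in $t$. This gives the limit $\mathbb G+\|D\|^2/\sqrt2$ stated there.

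\begin{thebibliography}{99}

\bibitem[Bai and Saranadasa(1996)]{bai}
Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

\bibitem[Baptista et~al.(2020)]{baptista}
Baptista, R., Y. Marzouk and O. Zahm (2020). On the representation and learning of monotone triangular transport maps. arXiv:2009.10303.

\bibitem[Bhattacharyya(1967)]{bhatt}
Bhattacharyya, G.~K. (1967). Asymptotic efficiency of multivariate normal score test. \emph{Ann. Math. Statist.} 38, 1753--1758.

\bibitem[Bhattacharyya and Johnson(1968)]{bj}
Bhattacharyya, G.~K. and R.~A. Johnson (1968). Approach to degeneracy and the efficiency of some multivariate tests. \emph{Ann. Math. Statist.} 39, 1654--1660.

\bibitem[Bickel(1964)]{bickel64}
Bickel, P.~J. (1964). On some alternative estimates for shift in the $p$-variate one sample problem. \emph{Ann. Math. Statist.} 35, 1079--1090.

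\bibitem[Bickel(1965)]{bickel65}
Bickel, P.~J. (1965). On some asymptotically nonparametric competitors of Hotelling's $T^2$. \emph{Ann. Math. Statist.} 36, 160--173.

\bibitem[Bickel(1982)]{bickel82}
Bickel, P.~J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

\bibitem[Box and Cox(1964)]{box:cox}
Box, G.~E.~P. and D.~R. Cox (1964). An analysis of transformations. \emph{J. Roy. Statist. Soc. B} 26, 211--252.

\bibitem[Chen and Qin(2010)]{chen:qin}
Chen, S.~X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

\bibitem[Chernoff and Savage(1958)]{chernoff}
Chernoff, H. and I.~R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.

\bibitem[Cordero-Erausquin et~al.(2004)]{cfm}
Cordero-Erausquin, D., M. Fradelizi and B. Maurey (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214, 410--427.

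\bibitem[Deb et~al.(2021)]{dbs}
Deb, N., B.~B. Bhattacharya and B. Sen (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

\bibitem[de~Jong(1987)]{dejong}
de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

\bibitem[Feng et~al.(2020)]{fzl}
Feng, L., X. Zhang and B. Liu (2020). A high-dimensional spatial rank test for two-sample location problems. \emph{Comput. Statist. Data Anal.} 144, 106889.

\bibitem[Gastwirth and Wolff(1968)]{gw}
Gastwirth, J.~L. and S.~S. Wolff (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. \emph{Ann. Math. Statist.} 39, 2128--2130.

\bibitem[Hallin and Paindaveine(2002)]{hp}
Hallin, M. and D. Paindaveine (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. \emph{Ann. Statist.} 30, 1103--1133.

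\bibitem[Hodges and Lehmann(1956)]{hodges}
Hodges, J.~L. and E.~L. Lehmann (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.

\bibitem[Horv\'ath and Hu\v{s}kov\'a(2012)]{hh}
Horv\'ath, L. and M. Hu\v{s}kov\'a (2012). Change-point detection in panel data. \emph{J. Time Series Anal.} 33, 631--648.

\bibitem[Kiefer(1959)]{kiefer}
Kiefer, J. (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.~Mises tests. \emph{Ann. Math. Statist.} 30, 420--447.

\bibitem[Lung-Yut-Fong et~al.(2011)]{llc}
Lung-Yut-Fong, A., C. L\'evy-Leduc and O. Capp\'e (2011). Homogeneity and change-point detection tests for multivariate data using rank statistics. arXiv:1107.1971.

\bibitem[Marzouk et~al.(2016)]{marzouk}
Marzouk, Y., T. Moselhy, M. Parno and A. Spantini (2016). Sampling via measure transport: an introduction. In \emph{Handbook of Uncertainty Quantification}. Springer.

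\bibitem[Puri and Sen(1971)]{puri:sen}
Puri, M.~L. and P.~K. Sen (1971). \emph{Nonparametric Methods in Multivariate Analysis}. Wiley.

\bibitem[Spantini et~al.(2022)]{spantini}
Spantini, A., R. Baptista and Y. Marzouk (2022). Coupling techniques for nonlinear ensemble filtering. \emph{SIAM Review} 64, 921--953.

\bibitem[van~der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wald(1943)]{wald}
Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. \emph{Trans. Amer. Math. Soc.} 54, 426--482.

\bibitem[Wei and Lachin(1984)]{wei:lachin}
Wei, L.~J. and J.~M. Lachin (1984). Two-sample asymptotically distribution-free tests for incomplete multivariate observations. \emph{J. Amer. Statist. Assoc.} 79, 653--661.

\bibitem[Zhao and Feng(2026)]{zhao:feng}
Zhao, P. and L. Feng (2026). Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380.

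\end{thebibliography}

\end{document}
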